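# A Work-Optimal Parallel Projection for $l_{1,\infty}$ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning jointly sparse models by projected gradient descent requires a Euclidean projection onto the $l_{1,\infty}$ ball at every iteration. For $n$ parameters, Quattoni et al. computed this projection in $O(n\log n)$ time, and Condat recently gave a sequential $O(n)$ algorithm. In this paper we show that $O(n)$ operations and $O(n)$ memory suffice even when the computation must finish in $O(\log n\,(\log^* n)^2)$ parallel steps. We prove that this number of steps is optimal for algebraic algorithms of linear work, including randomized ones. More generally, the optimal depth for work $O(n\log^{(k)}n)$ is $\Theta(k^2\log n)$. For fixed-point inputs, word operations let us compute the projection to machine precision with $O(n)$ work and $O(\log n)$ depth.

## 1. Introduction

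The $l_{1,\infty}$ norm of a matrix adds up the largest magnitudes of its rows. Bounding it drives whole rows to zero, which is useful in simultaneous variable selection (Turlach et al., 2005), sparse approximation (Tropp, 2006) and multi-task learning (Quattoni et al., 2009).

Quattoni et al. (2009) made projected gradient methods practical for this constraint by computing the projection in $O(n\log n)$ time and $O(n)$ memory. Condat (2026) lowered the time to $O(n)$, which settles the problem for one processor. With many processors two quantities matter: the total number of operations, or *work*, and the number of parallel steps, or *depth*. Neither algorithm is optimal in both.

In this paper we determine the trade-off between the two. Let $\log^{(k)}$ be the $k$-fold binary logarithm, and let $\log^* n$ be the least $k$ with $\log^{(k)}n\le1$. The table summarizes the results. Its first two depths are the bounds obtained by running each sort, median and sum of those algorithms in parallel.

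| Method | Work | Depth |
|---|---|---|
| Quattoni et al. (2009) | $O(n\log n)$ | $O(\log n)$ |
| Condat (2026) | $O(n)$ | $O(\log^3 n)$ |
| Theorem 1, any $1\le k<\log^*n$ | $O(n\log^{(k)}n)$ | $O(k^2\log n)$ |
| Theorem 1, $k=\log^*n-1$ | $O(n)$ | $O(\log n\,(\log^*n)^2)$ |
| Theorem 2, fixed-point data | $O(n)$ | $O(\log n)$ |

The square comes from two nested searches, one for a Lagrange multiplier and one for the truncation level of each row. Theorem 3 shows that it cannot be avoided: every algebraic algorithm with work $O(n\log^{(k)}n)$ has worst-case depth $\Omega(k^2\log n)$.

## 2. Previous Work

Chau et al. (2019) and Chu et al. (2020) compute the projection by Newton-type iterations, Béjar et al. (2019) by an active-set method, and Perez et al. (2023) with heaps. None of these improves the $O(n\log n)$ worst-case bound. Perez and Barlaud (2024) obtain a large parallel speedup for a bi-level operator, which differs from the Euclidean projection.

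The closest work is Condat (2026). His algorithm keeps an interval for the multiplier, summarizes decided entries by counts and sums, and merges finished rows into one affine function. We use the same bookkeeping. He tests one multiplier per round, for $O(\log n)$ rounds. We test $t$ multipliers at a cost of $O(\log t)$ per undecided entry, and let $t$ grow exponentially from round to round.

Such schedules are known as accelerating cascades (Cole & Vishkin, 1986). Linear work and depth $O(\log n\log^*n)$ were obtained for selection by Cole (1988b), and for weighted selection by Hayashi et al. (1997). Han (2007) reached depth $O(\log n)$ for selection. Our splitting routine uses the sort-and-thin sampling of Munro and Paterson (1980) and Cole (1988b).

Classical lower bounds for algebraic computation count connected components (Ben-Or, 1983; Montaña & Pardo, 1993). We need to bound depth in terms of work, and instead argue round by round, in the spirit of pointer chasing (Nisan & Wigderson, 1993).

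## 3. The Projection Problem

This section states the problem and then the models in which we measure its cost.

### 3.1. Constrained Formulation

Given a $d\times m$ matrix $A$ with $n=dm$ entries and a radius $C$, we seek

$$\arg\min_B\ \sum_{i,j}(B_{i,j}-A_{i,j})^2\quad\text{s.t.}\quad \|B\|_{1,\infty}=\sum_i\max_j|B_{i,j}|\le C .$$

The projection preserves signs, and it is trivial if $C=0$ or $A$ is feasible. We therefore assume $A\ge0$ and $0<C<\|A\|_{1,\infty}$.

### 3.2. Models of Computation

Our algorithms run on a PRAM with concurrent reads and exclusive writes. Comparisons and the operations $+,-,\times,/$ on reals have unit cost. Counters and addresses are $O(\log n)$-bit integers, and reals cannot be rounded to integers. Work $W$ and depth $T$ correspond to time $O(W/p+T)$ on $p$ processors.

On $u$ items, prefix sums, extrema and compaction take $O(u)$ work and $O(\log u)$ depth (JáJá, 1992). Prefix sums also allocate processors and memory to simultaneous subproblems. Sorting takes $O(u\log u)$ work, $O(\log u)$ depth and $O(u)$ memory (Cole, 1988a).

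The lower bound holds in the stronger model of *parallel computation trees*. The values available at first are the inputs and any fixed set of at most $2^{n^{1/8}}$ real constants. In one step, the tree applies any number of arithmetic operations to pairs of available values and learns the signs of the results. It never divides by zero. The operations of the next step, and the final choice of outputs among the available values, may depend arbitrarily on the signs seen so far.

Only arithmetic operations count as work. A randomized tree is a distribution over trees that all obey the stated bounds. For large $n$ these trees simulate the PRAM above, since its integers are determined by the outcomes of its comparisons.

## 4. Efficient Parallel Projection onto the $l_{1,\infty}$ Ball

We first recall the reduction to a scalar equation and show how to discard entries without sorting. We then give the algorithm and its fixed-point version.

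### 4.1. Characterization of the solution

For $\theta\ge0$ define

$$g_i(\mu)=\sum_j(A_{i,j}-\mu)_+,\qquad h_i(\theta)=\min\{\mu\ge0:g_i(\mu)\le\theta\},\qquad N(\theta)=\sum_ih_i(\theta).$$

**Lemma 1** (Quattoni et al., 2009; see also Condat, 2026, Section 3) *Each $h_i$ is continuous and non-increasing. The equation $N(\theta)=C$ has a unique solution $\theta^*$, which lies in $(0,\max_ig_i(0))$. The projection is $B_{i,j}=\min(A_{i,j},h_i(\theta^*))$.*

Append a zero to row $i$ and rank its entries as $s_1\ge\dots\ge s_{m+1}=0$, breaking ties by position. The entry of rank $l$ has a *breakpoint* $r_l=s_1+\dots+s_l-ls_l$. It also has a *line*, which is $\theta\mapsto(s_1+\dots+s_l-\theta)/l$ for $l\le m$ and zero for $l=m+1$. The breakpoints are non-decreasing, with $r_1=0$. The function $h_i$ equals the $l$-th line on $[r_l,r_{l+1}]$, where $r_{m+2}=\infty$.

A *block* is a possibly empty range of consecutive ranks after rank 1. Its entries are stored unsorted, with the number and the sum of the entries that precede it. Its *start* and *end* are its first and last breakpoints. These follow from the stored data and the block's size, sum, maximum and minimum.

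A block *covers* $[a,b]$ if all earlier entries have breakpoints $\le a$ and all later entries have breakpoints $\ge b$. If an empty block covers $[a,b]$, then on that interval $h_i$ is the line of the preceding entry, which the stored data determine.

**Lemma 2** *Let a block cover $[a,b]$ and be divided into non-empty blocks, called parts. Discard the parts with end $\le a$, and then the remaining parts with start $\ge b$. What is left is a block covering $[a,b]$. Every remaining part has its start in $(a,b)$, with at most one exception, which has at least two entries.*

*Proof:* We discard a prefix with breakpoints $\le a$ and a suffix with breakpoints $\ge b$. A remaining part has start $<b$ and end $>a$, so all but the first have start $>a$. If the first has start $\le a$, its start and end differ. □

We call this operation *pruning to $[a,b]$*. The next lemma, proved in Appendix A, supplies the parts.

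**Lemma 3** *Given $u\le n$ distinct keys and an integer $z\ge2$, we can split the keys into an ordered list of $O(z)$ parts of consecutive ranks, each a singleton or of size at most $u/z$. This takes $O(u\log z)$ work, $O(\log n)$ depth and $O(u)$ memory. Apart from sorting disjoint groups of $O(z^2)$ keys, the work is $O(u)$.*

When a block is split, prefix sums give the stored data, start and end of all its parts with $O(u)$ further work.

### 4.2. An efficient projection algorithm

Fix $1\le k<\log^*n$ and put $\lambda=\log^{(k)}n>1$. Let $t_0=\lceil\lambda\rceil$ and $t_j=\min(2^{t_{j-1}},n)$. By induction $t_j\ge\log^{(k-j)}n$, so $t_j\ge\lambda$ and $t_k=n$.

Suppose that non-negative integers satisfy $u_1\le n$ and $u_{j+1}\le u_j/(2t_j)$. Then

$$u_{k+1}=0,\qquad u_1\log t_1=O(u_1\lambda),\qquad \sum_{j=2}^k u_j\log t_j\le\sum_{j=2}^k u_jt_{j-1}\le u_1. \tag{1}$$

**Lemma 4** *Given a block of $u\ge1$ entries covering $[\theta,\theta]$, we can compute $h_i(\theta)$ with $O(u\lambda)$ work, $O(k\log n)$ depth and $O(u)$ memory.*

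*Proof:* In round $j$, split with $z=2t_j$ and prune to $[\theta,\theta]$. By Lemma 2 at most one part remains, and it is not a singleton. So (1) applies to the block sizes, and the final empty block gives $h_i(\theta)$. □

The main algorithm keeps an interval $[\theta_-,\theta_+]$ containing $\theta^*$ and, for each row, a block covering it. The entries of these blocks are *live*. Initially the interval is $[0,\max_ig_i(0)]$ and each block consists of ranks $2,\dots,m+1$. When a block becomes empty, we record the line of its row, add that line to a running total, and remove the row from the working list.

Round $j$, with $t=t_j$ and $L\ge1$ live entries, has three steps.

**Step 1: choose candidates.** Split every block with $z=4t^2$. Give each live entry the start of its part as a key. Split these $L$ keys with $z=4t$, breaking ties by position. The *candidates* are $\theta_-$, $\theta_+$, and those maxima of the parts of this second split that lie between them.

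There are $O(\min(t,L))$ candidates. The keys strictly between two consecutive candidates all belong to one part, whose maximum is not among them. Hence there are at most $L/(4t)$ such keys.

**Step 2: evaluate $N$ at all candidates.** Call a block *long* if it has $u>4t^2$ entries. For each long block and each candidate, prune to that candidate by binary search among the parts. At most one part remains, of size at most $u/(4t^2)$, and we apply Lemma 4 to a copy of it. Since $\lambda\le t$, the work for the block is

$$O\big(t(\log t+\lambda u/t^2)\big)=O(u).$$

Pack the other blocks into $O(1+L/t^2)$ batches of at most $8t^2$ entries. Sort each of these blocks to obtain its breakpoints and lines. Attach to each breakpoint the difference between its line and the previous line of its row.

In each batch, sort the breakpoints and take prefix sums of the differences, starting from the sum of the lines that precede the blocks. This describes the batch's contribution to $N$ on $[\theta_-,\theta_+]$. Evaluate it at every candidate by binary search, which costs $O(L+\min(t,L)\log t)$ over all batches.

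Adding the contributions of long blocks, batches and removed rows takes $O(L)$ work.

**Step 3: prune.** Find consecutive candidates $a<b$ with $N(a)\ge C\ge N(b)$. Make $[a,b]$ the new interval and prune every block to it.

**Theorem 1** *For every $1\le k<\log^*n$, the exact projection onto the $l_{1,\infty}$ ball can be computed deterministically with $O(n\log^{(k)}n)$ work, $O(k^2\log n)$ depth and $O(n)$ memory. The constants are absolute.*

*Proof:* Lemmas 1 and 2 show that a round preserves the invariants. By Lemma 2, a surviving entry either has its key in $(a,b)$ or belongs to the one exceptional part of its row. The number of survivors is thus at most

$$\frac{L}{4t}+\frac{L}{4t^2}\le\frac{L}{2t}.$$

A round uses $O(L\log t)$ work, $O(k\log n)$ depth and $O(L)$ working memory. By (1), no live entry remains after $k$ rounds, and the total work is $O(n\lambda)$.

At that point $N$ and every $h_i$ are known affine functions on the interval. We solve for $\theta^*$ and truncate as in Lemma 1. □

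Taking $k=\log^*n-1$ gives $\lambda\le2$, and hence linear work.

### 4.3. Fixed-point inputs

Now let the entries and $C$ be integers of magnitude below $2^w$, where $w\ge\log n$. The PRAM has $w$-bit words, the usual arithmetic, shift and bitwise instructions, and constants that depend only on $w$. We use the result of Pătraşcu and Thorup (2014) that a set of $w^{O(1)}$ words can be maintained in linear space with constant time per insertion and per selection by rank.

**Theorem 2** *In this model every entry of the projection can be computed to within $2^{-w}$, deterministically, with $O(n)$ work, $O(\log n)$ depth and $O(n)$ words of memory in total.*

*Proof:* Assume $n$ is large and take $k=3$, so that $t_1=O(\log\log n)$. By (1), the rounds after the first cost $O(n)$. The first round also costs $O(n)$, apart from sorting groups of $O(t_1^4)=O(\log n)$ keys whose total size is $O(n)$. All keys, including breakpoints and tie-breaking positions, are $O(w)$-bit integers. One processor per group therefore sorts it in linear time with the cited data structure.

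Only the lines involve fractions. Round their coefficients to multiples of $2^{-8w}$, and add and subtract the rounded lines exactly. As $d\le2^w$ and $\theta\le2^{2w}$, the computed values $\tilde N$ are within $\delta=2^{-w-3}$ of $N$.

In Step 3, let $a$ be the last candidate below $\theta_+$ with $\tilde N(a)\ge C$, or $\theta_-$ if there is none. Let $b$ be the next candidate. This maintains $N(\theta_-)\ge C-\delta$ and $N(\theta_+)\le C+\delta$. Pruning and the count of survivors are unaffected.

The final interval thus contains a point where $|N-C|\le\delta$. A minimizer $\theta$ of $|\tilde N-C|$ on this interval, where $\tilde N$ is affine, satisfies $|N(\theta)-C|\le3\delta$. Since all $h_i$ are non-increasing,

$$\sum_i|h_i(\theta)-h_i(\theta^*)|=|N(\theta)-C|\le3\delta .$$

We truncate row $i$ at $h_i(\theta)$, rounded to within $\delta$. □

The depth in Theorem 2 is optimal. For bits $x_i$, projecting the column $(2,2x_1,\dots,2x_{n-1})$ with $C=2$ reveals their OR, which needs depth $\Omega(\log n)$ (Cook et al., 1986).

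## 5. A Matching Lower Bound

We first show that a tree cannot prepare in advance for many of the sums it may later need. We then construct an input that requires $\Omega(k^2)$ such sums, one after another. For a vector $y$ and a set $S$ of coordinates, write $y(S)=\sum_{j\in S}y_j$.

### 5.1. Polynomials and hidden sums

**Lemma 5** *Fix a bounded box $Y\subset\mathbb R^p$, an integer $\Delta$ and $\kappa>0$. There is $\eta>0$ with the following property. Call $S$ exceptional for a polynomial $Q(y,c)$ if*

$$\operatorname{vol}\{y\in Y: Q(y,c)=0\text{ for some $c$ with }|c-y(S)|\le\eta\}>\kappa .$$

*Then every non-zero $Q$ of degree at most $\Delta$ has at most $\Delta$ exceptional sets.*

*Proof:* Otherwise there are $\eta_l\to0$ and polynomials $Q_l$ with $\Delta+1$ exceptional sets each. Normalize their coefficient vectors. Along a subsequence the sets are the same and $Q_l\to Q\ne0$.

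For each of these sets $S$, the points $y$ that satisfy the displayed condition for infinitely many $l$ have volume at least $\kappa$. At all of them $Q(y,y(S))=0$. This is therefore a polynomial identity, and $c-y(S)$ divides $Q$. So $Q$ has $\Delta+1$ distinct linear factors, a contradiction. □

Consider the following experiment. A set $J$ is partitioned uniformly at random into $M$ ordered classes of equal size, and $S_b$ is the union of the first $b$ classes. For $j$ in class $b$, the value $x_j$ is drawn independently and uniformly from a fixed interval $I_b\subset[0,6]$ of length $\rho$. Independently, each $\zeta_b$ is uniform on $[0,\sigma_b]$. Define segments in $\mathbb R^J\times\mathbb R^M$ by

$$\Sigma_b=\{(x,c):\ |c_b-x(S_b)|\le\sigma_b,\ \ c_{l}=x(S_{l})+\zeta_{l}\ \text{ for }l\ne b\}.$$

**Lemma 6** *Let $0<\varepsilon<1$ and $F,\Delta\ge1$ satisfy*

$$\tfrac{\varepsilon}{2}|J|\log(\varepsilon M/4)\ \ge\ \log F+M\log(2\Delta)+\log(2/\varepsilon). \tag{2}$$

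*There are arbitrarily small $\sigma_1\ge\dots\ge\sigma_M>0$, depending only on these parameters and $\rho$, such that the following holds for any fixed family of at most $F$ non-zero polynomials of degree at most $\Delta$. With probability at least $1-\varepsilon$, each polynomial has a zero on at most $\varepsilon M$ of the segments.*

*Proof:* Choose the $\sigma_b\le1$ in order. Given the partition, the vector $y=(x,c_1,\dots,c_{b-1})$ with $c_l=x(S_l)+\zeta_l$ lies in a fixed box. Its density is at most $\phi_b=\rho^{-|J|}/(\sigma_1\cdots\sigma_{b-1})$. Take $\sigma_b$ no larger than the $\eta$ of Lemma 5 for $\kappa=\varepsilon/(2FM\phi_b)$.

For $P$ in the family, obtain $Q_{P,b}(y,c_b)$ by substituting $c_l=x(S_l)+\zeta_l$ for all $l>b$. It is non-zero almost surely, because the substitution is an invertible change of variables when the $\zeta_l$ are treated as variables.

Condition on the partition and on $\zeta_{b+1},\dots,\zeta_M$. If $S_b$ is not exceptional for $Q_{P,b}$, then $P$ has a zero on $\Sigma_b$ with probability at most $\varepsilon/(2FM)$. So, outside an event of probability $\varepsilon/2$, every pair $(P,b)$ with such a zero has $S_b$ exceptional.

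It remains to count exceptional indices. Fix $P$, condition on $\zeta$ only, and reveal $S_{M-1},S_{M-2},\dots$ in turn. The sets revealed before $S_b$ determine $Q_{P,b}$. Given them, $S_b$ is uniform among $\binom{(b+1)a}{a}\ge b^a$ sets, where $a=|J|/M$. For $\varepsilon M/4\le b<M$, it is therefore exceptional with conditional probability at most $\Delta(\varepsilon M/4)^{-a}$.

Condition (2) forces $\varepsilon M>4$, so at most $\varepsilon M/2$ indices lie outside this range. The probability that at least $\varepsilon M/2$ indices inside it are exceptional is at most

$$2^M\Delta^M(\varepsilon M/4)^{-\varepsilon|J|/2}\le\varepsilon/(2F).$$

A union bound over $P$ finishes the proof. □

In Lemma 6 the polynomials receive noisy copies of all the other sums. We need this because the matrix below contains such copies.

### 5.2. A hard distribution

**Parameters.** Fix $\alpha\ge1$, and let $k<\log^*n$ and $n$ both be large in terms of $\alpha$. With $\lambda=\log^{(k)}n$, put

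$$K=\alpha\lambda+1,\quad R=\lfloor k/10\rfloor,\quad \varepsilon=\frac1{100R^2},\quad H=\lceil10^4R^4K\rceil,\quad M_l=2^{HM_1\cdots M_{l-1}}\ \ (1\le l\le2R).$$

Since $2^y\ge1.5y$, we have $\log^{(k-5R)}n\ge1.5^{5R}\lambda\ge H$. Including one more factor in the product $y=HM_1\cdots M_{l-1}$ turns it into $y2^y\le2^{2^y}$. Hence

$$\Pi:=M_1\cdots M_{2R}\le\log^{(k-9R)}n\le\log n .$$

The matrix has $d=2R$ rows and $m=\lfloor n/(2R)\rfloor$ columns. Let $q$ be the largest multiple of $\Pi$ not exceeding $m/(R+2)$, so that $q\ge n/(8R^2)$.

We will use Lemma 6 with $F=3^{Kn}$, $\Delta=\lfloor2^{\sqrt n}\rfloor$, $M=M_l$ and $|J|\ge q/(M_1\cdots M_{l-1})$. As $\log(\varepsilon M/4)\ge\frac12\log M$, the left side of (2) is at least $\varepsilon qH/4\ge3Kn$. The right side is $Kn\log3+o(n)$, so (2) holds.

**Digits and nodes.** Draw $U=R(R+1)$ independent uniform *digits*, in the order

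$$b_1,\tau_{1,1},\dots,\tau_{1,R},\ \ \dots,\ \ b_R,\tau_{R,1},\dots,\tau_{R,R},$$

with $0\le b_s<M_s$ and $0\le\tau_{s,r}<M_{R+r}$. Stage $s$ owns the digits $b_s,\tau_{s,1},\dots,\tau_{s,R}$ and two rows $(s,e)$, $e=\pm1$. Its *nodes* are the possible values of $v_s=(b_1,\dots,b_s)$.

The construction uses small positive scales, fixed stage by stage. In stage $s$ we choose $\delta_s$ first. Then, for $r=0,\dots,R$ in turn, we choose $\rho_r=\rho_{s,r}$ and a sequence $\sigma^{(r)}$ from Lemma 6. For $r=0$ the lemma is applied with $M=M_s$ and $|J|=q/(M_1\cdots M_{s-1})$. For $r\ge1$ it is applied with $M=M_{R+r}$ and $|J|=q/(M_1\cdots M_s\,M_{R+1}\cdots M_{R+r-1})$. Every scale is sufficiently small in terms of $n$ and the earlier scales.

A node $v=(b_1,\dots,b_s)$ has multiplier $\theta_v=1+\sum_{l\le s}b_l\delta_l\le2$. Number the nodes of stage $s$ as $1,\dots,V$ in lexicographic order, so that $\theta_1<\dots<\theta_V$, and put $\theta_0=0$. With $\omega=(R+1)q/V$, define *centers* $5\ge p_0>\dots>p_V=1$ by

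$$p_{v-1}-p_v=\frac{\theta_v-\theta_{v-1}}{(v-1)(\omega+1)+1/2}. \tag{3}$$

**Data entries.** Row $(s,e)$ has groups $r=0,\dots,R$ of $q$ *data entries* each, in fixed columns. The entries of group $r$ receive labels $(v,\tau_1,\dots,\tau_r)$, where $v$ is a node of stage $s$ and $0\le\tau_l<M_{R+l}$. The assignment is uniform among those that use all labels equally often. The *base point* of a label is

$$p_v+4e(\tau_1\rho_1+\dots+\tau_r\rho_r).$$

An entry equals its base point plus a uniform number in $[\rho_r,2\rho_r]$. All these choices are independent of each other and of the digits. By the choice of scales:

**(S)** Distinct base points of group $r$ are at least $4\rho_r$ apart. Extending a label of group $r$ by further components moves its base point by at most $\rho_r/4$.

**Tuning entries.** The row also has entries $z_1,\dots,z_V$, and is padded with zeros. We specify them through the affine coordinates $f_v=\theta_v-(z_1+\dots+z_v)$. Let $G(\mu)=\sum_j(x_j-\mu)_+$, summed over the data entries of the row. Each node is in one of two states:

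- It is *idle* if $f_v=G(p_v)-vp_v+\zeta_v$. Here $\zeta_v$ is independent and uniform on $[0,\sigma^{(0)}_{b+1}]$, where $b$ is the last digit of $v$.
- It is *aimed at $\mu$*, where $|\mu-p_v|\le\rho_0$, if $f_v=G(\mu)-v\mu$.

As $\rho_0$ and the later scales tend to zero, $z_v$ tends to

$$p_v+\theta_v-\theta_{v-1}-(v-1)(\omega+1)(p_{v-1}-p_v),$$

which equals $(p_{v-1}+p_v)/2$ by (3). We may therefore assume $p_v+\rho_0<z_v<p_{v-1}-\rho_0$. If node $v$ of row $i$ is aimed at $\mu$, the tuning entries above $\mu$ are then exactly $z_1,\dots,z_v$, and so

$$g_i(\mu)=\theta_v. \tag{4}$$

**The input.** Let $\pi_{s,e}$ be the base point of $(v_s,\tau_{s,1},\dots,\tau_{s,R})$ in row $(s,e)$, and let $n_{s,e}\ge1$ be the number of entries of that row above it. By (S), this number depends only on that label. Write $v^{[l]}$ for $v$ padded with zeros to a node of stage $l$, and define

$$\Phi_s=\sum_{l\le s}\Big[2p_{v_l}-\Big(\frac1{n_{l,1}}+\frac1{n_{l,-1}}\Big)(\theta_{v_s}-\theta_{v_l})\Big]+2\sum_{l>s}p_{v_s^{[l]}} .$$

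Set $C=\Phi_1$, $\xi_s=\Phi_s-\Phi_{s+1}$ for $s<R$, and $\xi_R=0$. Thus $C$ depends only on $b_1$, and $\xi_s$ only on the digits up to $b_{s+1}$. By (3), two centers of one stage differ by at most twice the difference of their multipliers. Hence $|\xi_s|\le4RM_{s+1}\delta_{s+1}$ for $s<R$.

In the input $Z$, node $v_s$ is aimed at $\mu_{s,1}=\pi_{s,1}+\xi_s$ in row $(s,1)$, and at $\mu_{s,-1}=\pi_{s,-1}$ in row $(s,-1)$. All other nodes are idle.

**Lemma 7** *On input $Z$ we have $\theta^*=\theta_{v_R}$. The number of entries that the projection changes in group $R$ of row $(R,1)$ determines the last digit.*

*Proof:* No entry of row $(s,e)$ lies within $\rho_{s,R}/2$ of $\pi_{s,e}$, so $g_{s,e}$ has slope $-n_{s,e}$ there. Both $\xi_s$ and $\theta_{v_R}-\theta_{v_s}$ are much smaller than $\rho_{s,R}$. By (4),

$$h_{s,e}(\theta_{v_R})=\mu_{s,e}-(\theta_{v_R}-\theta_{v_s})/n_{s,e}.$$

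Since $\pi_{s,1}+\pi_{s,-1}=2p_{v_s}$, summing gives $N(\theta_{v_R})=\Phi_R+\sum_s\xi_s=C$.

Row $(R,1)$ is thus truncated at $\pi_{R,1}$. The number of changed entries of group $R$ is $q/\Pi$ times the rank of this base point, which identifies its label. □

The digits $\tau_{s,r}$ move the two rows of stage $s$ in opposite directions, so $C$ reveals nothing about them. The digit $b_{s+1}$ is stored beneath them, in $\xi_s$.

### 5.3. One digit at a time

We define inputs $Z_1,\dots,Z_U=Z$ with the same data entries, variables $\zeta_v$ and radius.

- If the $u$-th digit is $b_s$, the rows of earlier stages are as in $Z$, and all nodes in the other rows are idle.
- If the $u$-th digit is $\tau_{s,r}$, the same holds, except that in both rows of stage $s$ the node $v_s$ is aimed at the base point of $(v_s,\tau_{s,1},\dots,\tau_{s,r})$.

The input $Z_u$ does not depend on the digits after the $u$-th.

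Fix a deterministic tree of work at most $Kn$, padded with empty steps, and let $D=\lfloor\frac14\log n\rfloor$. For $1\le u<U$, let $E_u$ be the event that $Z_u$ and $Z_{u+1}$ follow the same path for $uD$ steps. Let $E_0$ be the sure event.

**Lemma 8** *For $1\le u<U$ we have $\Pr[E_{u-1}\setminus E_u]\le4\varepsilon$.*

*Proof:* Let the $u$-th digit be $\tau_{s,r}$, or $b_s$, in which case put $r=0$. The inputs $Z_u$ and $Z_{u+1}$ differ only in the coordinate $f_{v_s}$ of the two rows of stage $s$. We change these coordinates one at a time, and consider one such *move*, in row $i$.

*Reduction to the experiment.* Let $J$ consist of the entries of group $r$ of row $i$ whose labels agree with the drawn digits in all but the last component. The last component divides $J$ into $M$ classes, numbered by decreasing base point. The $u$-th digit selects a class $\beta$.

Condition on the other digits, on the set $J$, and on all labels and data outside $J$. Condition also on every $\zeta_v$, except, when $r=0$, those of the $M$ nodes of row $i$ that label $J$. When $r\ge1$, draw dummy variables $\zeta_1,\dots,\zeta_M$. What remains random is the experiment of Lemma 6 with $\sigma=\sigma^{(r)}$, together with an independent uniform $\beta$.

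Let class $b$ have base point $\pi$ and node $v$. By (S), we have $G(\pi)-v\pi=x(S_b)+a_b$ for a constant $a_b$. Before the move, the moving coordinate equals $x(S_\beta)+a_\beta$, plus $\zeta_\beta$ if $r=0$.

After the move, the aim differs from the base point of class $\beta$ by at most $4M_{2R}\rho_{r+1}$ if $r<R$, and by at most $|\xi_s|$ if $r=R$. These bounds involve scales chosen after $\sigma^{(r)}$, and $G(\mu)-v\mu$ is $m$-Lipschitz. So the new value is within $\sigma_M$ of $x(S_\beta)+a_\beta$.

For each value of $\beta$ define an affine map $\Psi_\beta$ from points $(x,c)$ to inputs, as follows.

- The data in $J$ are $x$, and the moving coordinate is $c_\beta+a_\beta$.
- If $r=0$, the node of each other class $b$ has coordinate $c_b+a_b$.
- Every remaining node of row $i$ is idle and has all of $J$ on one side of its center. Its coordinate is thus a fixed affine function of $x$.
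- The other data, the other rows and $C$ are constants once $\beta$ is fixed.

The inputs before and after the move both lie in $\Psi_\beta(\Sigma_\beta)$.

*The polynomials.* The tree has at most $3^{Kn}=F$ vertices $\nu$ at depth $(u-1)D$. For each, consider all values available at $\nu$ and all values obtainable from them by any $D$ further steps. One step turns $X$ values into at most $5X^2$. Since $2^D\le n^{1/4}$, there are $2^{O(n^{3/8})}$ such values.

Write each as a fraction of polynomials in the input, without cancellation. The degrees are at most $2^{UD}\le2^{\log^2n}$. Compose every numerator and denominator with each of $\Psi_1,\dots,\Psi_M$, and let $P_\nu$ be the product of the non-zero results. Its degree is at most $\Delta$.

Suppose $P_\nu$ has no zero on $\Sigma_\beta$. Then every numerator and denominator has the same sign before and after the move. If the input before the move reaches $\nu$, the input after it does too, and they stay together for $D$ more steps.

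*The probability.* Take $\nu$ to be the vertex reached by $Z_{u-1}$, or the root if $u=1$. This vertex does not depend on $\beta$. By Lemma 6, $P_\nu$ has a zero on $\Sigma_\beta$ with probability at most $\varepsilon+\varepsilon$. On $E_{u-1}$ the input $Z_u$ reaches $\nu$. A union bound over the two moves proves the lemma. □

**Theorem 3** *For every $\alpha\ge1$ there are $\gamma>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $1\le k<\log^*n$, there are $d,m$ with $dm\le n$ such that any randomized parallel computation tree of work at most $\alpha n\log^{(k)}n$, which returns the exact projection of every $d\times m$ input with probability at least $2/3$, has depth at least $\gamma k^2\log n$.*

*Proof:* First let $k$ be large enough for Section 5.2. The distribution of $Z$ does not depend on the tree. By averaging (Yao, 1977), some deterministic tree is correct on $Z$ with probability at least $2/3$. Append one step that subtracts each output from the corresponding entry. The work is now at most $Kn$. By Lemma 7, the final vertex yields a guess for the last digit that is right whenever the output is correct.

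Suppose the extended tree has depth at most $(U-1)D$. By Lemma 8, the inputs $Z_{U-1}$ and $Z$ reach the same final vertex except with probability $4U\varepsilon\le0.08$. But $Z_{U-1}$ is independent of the last digit. The guess is therefore right with probability at most $0.08+1/M_{2R}<2/3$, a contradiction. So the original depth is at least $(U-1)D=\Omega(k^2\log n)$.

For the remaining, bounded, values of $k$, it suffices to prove depth at least $\log n$. Take $m=1$, $d=C=n$ and independent entries uniform in $[1,2]$. The first output is $A_{1,1}-(\sum_iA_{i,1}-n)/n$. A value computed in fewer than $\log n$ steps omits some entry, so it equals this output only on a null set. □

## 6. Conclusion

We have shown that the projection onto the $l_{1,\infty}$ ball has optimal algebraic depth $\Theta(k^2\log n)$ at work $O(n\log^{(k)}n)$. At linear work this is $\Theta(\log n\,(\log^*n)^2)$, so the problem is strictly harder to parallelize than weighted selection. For fixed-point data, linear work and logarithmic depth can be attained together.

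The lower bound is a worst case over matrix shapes, and its instances have few, long rows. Whether the square is also necessary when $d=m$ remains open. We have not measured the practical performance of the algorithms.

## References

Béjar, B., Dokmanić, I., & Vidal, R. (2019). The fastest $\ell_{1,\infty}$ prox in the west. arXiv:1910.03749.

Ben-Or, M. (1983). Lower bounds for algebraic computation trees. *Proc. of Symp. on Theory of Computing*.

Chau, G., Wohlberg, B., & Rodriguez, P. (2019). Efficient projection onto the $\ell_{\infty,1}$ mixed-norm ball using a Newton root search method. *SIAM J. Imaging Sciences*, *12*.

Chu, D., Zhang, C., Sun, S., & Tao, Q. (2020). Semismooth Newton algorithm for efficient projections onto $\ell_{1,\infty}$-norm ball. *Proc. of Intl. Conf. on Machine Learning*.

Cole, R. (1988a). Parallel merge sort. *SIAM J. Computing*, *17*.

Cole, R. (1988b). An optimally efficient selection algorithm. *Information Processing Letters*, *26*.

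Cole, R., & Vishkin, U. (1986). Deterministic coin tossing and accelerating cascades. *Proc. of Symp. on Theory of Computing*.

Condat, L. (2026). Linear-time projection onto the $\ell_{1,\infty}$ norm ball. arXiv:2612.41356.

Cook, S., Dwork, C., & Reischuk, R. (1986). Upper and lower time bounds for parallel random access machines without simultaneous writes. *SIAM J. Computing*, *15*.

Han, Y. (2007). Optimal parallel selection. *ACM Trans. on Algorithms*, *3*.

Hayashi, T., Nakano, K., & Olariu, S. (1997). Weighted and unweighted selection algorithms for $k$ sorted sequences. *Proc. of Intl. Symp. on Algorithms and Computation*.

JáJá, J. (1992). *An introduction to parallel algorithms.* Addison-Wesley.

Montaña, J. L., & Pardo, L. M. (1993). Lower bounds for arithmetic networks. *Applicable Algebra in Engineering, Communication and Computing*, *4*.

Munro, J. I., & Paterson, M. S. (1980). Selection and sorting with limited storage. *Theoretical Computer Science*, *12*.

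Nisan, N., & Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Computing*, *22*.

Pătraşcu, M., & Thorup, M. (2014). Dynamic integer sets with optimal rank, select, and predecessor search. *Proc. of Symp. on Foundations of Computer Science*.

Perez, G., & Barlaud, M. (2024). Multi-level projection with exponential parallel speedup; application to sparse auto-encoders neural networks. arXiv:2405.02086.

Perez, G., Condat, L., & Barlaud, M. (2023). Near-linear time projection onto the $\ell_{1,\infty}$ ball; application to sparse autoencoders. arXiv:2307.09836.

Quattoni, A., Carreras, X., Collins, M., & Darrell, T. (2009). An efficient projection for $l_{1,\infty}$ regularization. *Proc. of Intl. Conf. on Machine Learning*.

Tropp, J. (2006). Algorithms for simultaneous sparse approximation, part II: Convex relaxation. *Signal Processing*, *86*.

Turlach, B., Venables, W., & Wright, S. (2005). Simultaneous variable selection. *Technometrics*, *47*.

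Yao, A. C. (1977). Probabilistic computations: Toward a unified measure of complexity. *Proc. of Symp. on Foundations of Computer Science*.

## A. Appendix: Computation of the Parts

Here we prove Lemma 3. Put $y_0=16z$ and $y_{j+1}=y_j^2$. If $u\le y_0^2$, sort the keys and cut them into parts of size $\max(1,\lfloor u/z\rfloor)$, the last possibly smaller.

Otherwise let $X_0$ be the list of keys. While $|X_j|>y_j^2$, cut $X_j$ into groups of $y_j^2$ keys, the last possibly smaller. Sort each group and keep every $y_j$-th key to form $X_{j+1}$. A key of $X_j$ has weight $w_j=y_0\cdots y_{j-1}$, and $w_j|X_j|\le u$.

Consider the total weight of the keys up to any threshold. Thinning does not increase it, and lowers it by less than $w_jy_j$ per group. There are at most $2|X_j|/y_j^2$ groups, so the loss over all levels is at most $\sum_j2u/y_j\le u/(4z)$.

The last list $X_l$ has at least $y_{l-1}\ge16z$ keys, so $w_l\le u/(16z)$. Sort it and take every $\lceil u/(2zw_l)\rceil$-th key as a splitter. There are at most $2z$ splitters, and each part they define has size at most

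$$\frac{u}{2z}+\frac{u}{16z}+\frac{u}{4z}<\frac uz .$$

For $j\ge1$ we have $|X_j|\le u/y_{j-1}$. The sorts after level 0 therefore cost $O(u\sum_{j\ge1}\log y_j/y_{j-1})=O(u)$. Their depths grow geometrically and add up to $O(\log y_l)=O(\log u)$.

Finally, locate the splitters in each sorted group of level 0 by binary search. This costs $O(z\log z)$ per group, hence $O(u)$ in all. Prefix sums within the groups, and over the counts indexed by part and group, then place every key in its part with $O(u)$ work and $O(\log u)$ depth. Empty parts are dropped. All lists and tables occupy $O(u)$ memory. □
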